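# Global Convergence of the Affine Scaling Algorithm for Differentiable Convex Programming with Radii up to One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the second order affine scaling algorithm for linearly constrained problems. From a strictly feasible point, it repeatedly minimizes the objective function over a Dikin ellipsoid of radius $\beta_k$. We allow any radii in $(0,1]$ with divergent sum, and assume no nondegeneracy. The objective is convex and differentiable near the feasible region, bounded below on it, and has a uniformly continuous gradient near the initial level set. The last two conditions hold whenever the optimal set is nonempty and bounded. We prove that either the algorithm stops at an optimal solution, or the objective values converge to the infimum and the dual estimates converge to the analytic center of the dual optimal set. In the second case, the primal iterates also converge if the objective is convex and real analytic on $\mathbb R^n$ and the infimum is attained. If the objective is moreover quadratic, their limit lies in the relative interior of the optimal set.

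## 1 Introduction

The affine scaling (AS) algorithm is due to Dikin [3]. For degenerate linear programs (LP), its convergence was established for very short steps by Tseng and Luo [14], and for steps of practical length by Tsuchiya [15] and Tsuchiya and Muramatsu [16]. The last two papers rest on Tsuchiya's local Karmarkar potential function. Dikin and Roos [4] analyzed unit steps for homogeneous LP problems.

For convex quadratic programming (QP), the second order algorithm minimizes the objective itself over the ellipsoid. Ye and Tse [18] proved its convergence under nondegeneracy, and Sun [11] for a very small radius. The closest work to ours is that of Monteiro and Tsuchiya [8]. Their 1995 manuscript proves primal and dual convergence for degenerate convex QP with a bounded optimal set and a fixed radius $\beta\le 2/3$. It ends with three problems: to remove the boundedness assumption, to show that the primal limit has maximal support, and to cover all $\beta\in(0,1]$. The journal version, which we quote from memory, reaches every fixed $\beta<1$. We therefore claim nothing new about optimality of the limits for QP with such a radius.

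Less is known for nonquadratic objectives. Gonzaga and Carlos [5] and Monteiro and Wang [9] assume primal nondegeneracy. Sun [12] avoids this assumption, but needs a condition on the Hessian and a radius that depends on the desired accuracy.

In this paper the radii are arbitrary numbers $\beta_k\in(0,1]$ with $\sum\beta_k=\infty$, and the problem may be degenerate. If the algorithm stops, it does so at an optimal solution. For infinite runs we prove the following.

* Let the objective be convex, differentiable and bounded below, with a gradient that is uniformly continuous near the initial level set. Then the objective values converge to the infimum, and the dual estimates converge to the analytic center of the dual optimal set (Theorem 4.3). The infimum need not be attained.
* If the objective is convex and real analytic on $\mathbb R^n$ and an optimal solution exists, then the primal iterates converge to an optimal solution (Theorem 5.1).
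* For a solvable convex QP, the primal limit lies in the relative interior of the optimal set (Theorem 5.3).

These results answer all three problems of [8]. The first extends the optimality and dual convergence statements of its main theorem from quadratic to differentiable convex objectives.

The main idea is to regard the method as the LP algorithm with a perturbed cost vector. We show that the LP algorithm tolerates every perturbation that tends to zero, summable or not. With unit radii, a variable can fall by an arbitrarily large factor in one step. We control this by following a basis of maximum weight, whose variables cannot fall in this way. Such bases are familiar from the study of weighted least squares problems [13].

Section 2 describes the algorithm. Section 3 analyzes the perturbed LP iteration under a local assumption, and Section 4 verifies that assumption for convex objectives. Section 5 treats the primal iterates. Appendix A contains two inequalities for the potential function.

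We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, $X=\operatorname{diag}(x)$ and $X_k=\operatorname{diag}(x^k)$. Products and quotients of vectors are componentwise. The columns of $A$ are $A_j$, and index sets used as subscripts select entries or columns. The letter $C$ denotes positive constants independent of $k$, which may change from line to line. Asymptotic estimates are meant for all large $k$. The relation $a_k\sim b_k$ means $a_k=O(b_k)$ and $b_k=O(a_k)$. Finally, $\theta(v)=\|v\|^2/e^Tv$.

## 2 The algorithm and preliminary results

Let $A\in\mathbb R^{m\times n}$, $\mathcal P^+=\{x\ge0\mid Ax=b\}$ and $\mathcal P^{++}=\{x>0\mid Ax=b\}$. Let $f$ be convex and differentiable on an open convex set $\Omega\supseteq\mathcal P^+$. We consider the problem
$$f_{\inf}=\inf\{f(x)\mid x\in\mathcal P^+\}\tag{1}$$
and its dual
$$\max\{b^Ty-f^*(A^Ty+s)\mid s\ge0\},\qquad f^*(g)=\sup_{x\in\Omega}\{g^Tx-f(x)\}.\tag{2}$$
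Put $G(x,g)=f(x)+f^*(g)-g^Tx\ge0$. For $x\in\mathcal P^+$ and $g=A^Ty+s$, the duality gap is
$$f(x)-[b^Ty-f^*(g)]=G(x,g)+s^Tx.\tag{3}$$
The *analytic center* of the dual optimal set is the point of that set maximizing $\sum\log s_i$, where the sum runs over the indices $i$ for which $s_i$ is not identically zero on the set.

**Assumption 2.1**

(A) $\operatorname{rank}A=m$.

(B) A point $x^0\in\mathcal P^{++}$ is given.

(C) $f_{\inf}>-\infty$.

(D) For some $r_0>0$, the $r_0$-neighborhood of $\mathcal L=\{x\in\mathcal P^+\mid f(x)\le f(x^0)\}$ lies in $\Omega$, and $\nabla f$ is uniformly continuous on this neighborhood.

If the optimal set of (1) is nonempty and bounded, then $\mathcal L$ is compact, so (C) and (D) hold. Condition (D) also holds if $\nabla f$ is Lipschitz on $\mathbb R^n$.

For $x>0$, let $S(x)=I-A^T(AX^2A^T)^{-1}AX^2$. Then $S(x)g$ is the unique $s\in g+\operatorname{Range}(A^T)$ with $AX^2s=0$. The matrix $X^2S(x)$ is symmetric, and $g^TX^2S(x)g=\|XS(x)g\|^2$.

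**Algorithm AS.** Let $\beta_k\in(0,1]$ satisfy $\sum_k\beta_k=\infty$. For $k=0,1,\dots$:

*step 1:* let $x^{k+1}$ be any solution of $\min\{f(x)\mid Ax=b,\ \|X_k^{-1}(x-x^k)\|\le\beta_k\}$;

*step 2:* put $c^k=\nabla f(x^{k+1})$ and $s^k=S(x^k)c^k$, and define $y^k$ by $A^Ty^k+s^k=c^k$. Stop if $s^k=0$ or $x^{k+1}\notin\mathcal P^{++}$.

If $s^k=0$, then $x^{k+1}$ is optimal. Otherwise the optimality conditions of step 1 give
$$x^{k+1}=x^k(e-v^k),\qquad v^k=t_kX_ks^k,\qquad s^k=S(x^k)c^k,\qquad\|v^k\|\le1,\tag{4}$$
with $t_k=\beta_k/\|X_ks^k\|$. By convexity,
$$f(x^k)-f(x^{k+1})\ge\beta_k\|X_ks^k\|=t_k\|X_ks^k\|^2.\tag{5}$$
If $x_i^{k+1}=0$, then $v^k$ is the $i$-th unit vector. In that case $s^k\ge0$ and $(s^k)^Tx^{k+1}=0$, so $x^{k+1}$ is again optimal. *From now on we consider infinite runs.* Relation (4) implies
$$\frac1{x^{k+1}}-\frac1{x^k}=\frac{t_ks^k}{e-v^k}=t_ks^k+\frac{(v^k)^2}{x^{k+1}}.\tag{6}$$

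Dikin's lemma (see [17]) states that, for $M$ of full row rank, $(MDM^T)^{-1}MD$ is bounded over all positive diagonal matrices $D$. After deleting redundant rows, it gives the following.

**Lemma 2.2** *The matrices $S(x)$, $x>0$, are uniformly bounded. For every matrix $M$ there is a constant $\chi(M)$ such that $\|d\|\le\chi(M)\|Md\|$ whenever $d\in D\operatorname{Range}(M^T)$ for a positive diagonal $D$.*

The first estimate in the next lemma is due to Tseng and Luo [14].

**Lemma 2.3** *For each $c\in\mathbb R^n$ there is $\chi_c>0$ such that, for all $x>0$ and $c'\in\mathbb R^n$, with $\rho=\|XS(x)c\|$,*
$$\|X^2S(x)c\|\le\chi_c\rho^2,\qquad|c^TX^2S(x)c'-\rho^2|\le\chi_c\rho^2\|c'-c\|.$$

**Proof.** The vector $d=X^2S(x)c$ satisfies $Ad=0$ and $c^Td=\rho^2$. Apply Lemma 2.2 to the matrix obtained by appending the row $c^T$ to $A$. For the second estimate, note that $c^TX^2S(x)c'-\rho^2=d^T(c'-c)$. ∎

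## 3 Convergence under a local assumption

The function $f$ plays no role in this section. We consider any sequences $x^k\in\mathcal P^{++}$, $c^k\in\mathbb R^n$ and $t_k>0$ that satisfy (4) and the following assumption.

**Local Assumption 3.1** *There is a vector $c$ such that $\varepsilon_k=\|c^k-c\|\to0$ and $\{c^Tx^k\}$ is bounded below. Moreover, $\sum t_k=\infty$.*

Until Theorem 3.5 we suppose that $c\notin\operatorname{Range}(A^T)$. Put $\tilde s^k=S(x^k)c$ and $\rho_k=\|X_k\tilde s^k\|>0$. By Lemma 2.3,
$$c^T(x^k-x^{k+1})=(1+O(\varepsilon_k))\,t_k\rho_k^2.\tag{7}$$
Hence $c^Tx^k$ eventually decreases strictly to a limit $\nu$, and $\sum t_k\rho_k^2<\infty$. In particular, $\liminf\rho_k=0$. Define
$$\ell_k=c^Tx^k-\nu,\qquad\tau_k=1-\ell_{k+1}/\ell_k.$$
Since $\ell_k\to0$, we have $\sum\tau_k=\infty$.

Let $I_k$ be a basis of $A$ maximizing $\prod_{i\in I_k}x_i^k$, and write $A_j=\sum_{i\in I_k}\alpha_{ij}A_i$. The coefficients are bounded independently of $k$. Exchanging two columns shows that
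$$\alpha_{ij}\ne0\ \Longrightarrow\ x_j^k\le x_i^k.\tag{8}$$
Let $\hat s^k$ be the element of $c+\operatorname{Range}(A^T)$ that vanishes on $I_k$.

**Lemma 3.2** *We have $\rho_k\sim\ell_k$ and $\tau_k\sim t_k\ell_k$. Moreover, $x_j^k\le C\ell_k$ whenever $\hat s_j^k\ne0$.*

**Proof.** Write $v=v^k$, $p=X_k\tilde s^k$ and $w=X_k(\tilde s^{k+1}-\tilde s^k)$. The vector $w$ lies in $\operatorname{Range}(X_kA^T)$, so it is orthogonal to $p$ and $v$.

As in [7], the positive and negative parts of $vw$ each have 1-norm at most $\|w\|/2$. Thus $\|vw\|\le\|w\|/\sqrt2$ and $\|(e-v)w\|\ge\|w\|/4$. It follows that
$$\|p+(e-v)w\|^2\ge\rho_k^2-2\|vp\|\|w\|+\|w\|^2/16\ge\rho_k^2-16\|vp\|^2.$$
Therefore $\rho_{k+1}=\|(e-v)(p+w)\|\ge\rho_k-5\|vp\|$. Since $vp=t_ks^k(X_k^2\tilde s^k)$, Lemmas 2.2 and 2.3 and (7) give
$$\rho_k-\rho_{k+1}\le Ct_k\rho_k^2\le C(\ell_k-\ell_{k+1}).$$
Summing and using $\liminf\rho_k=0$, we obtain $\rho_k=O(\ell_k)$.

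Next, $\hat s_j^k=\tilde s_j^k-\sum_{i\in I_k}\alpha_{ij}\tilde s_i^k$, so (8) gives $\|X_k\hat s^k\|=O(\rho_k)$. The vectors $\hat s^k$ take finitely many values, which proves the last assertion. The numbers $(c-\hat s^k)^Tx^k$ also take finitely many values, and they tend to $\nu$. They therefore equal $\nu$ eventually, and $\ell_k=(\hat s^k)^Tx^k=O(\rho_k)$. Finally, (7) gives $\tau_k\sim t_k\ell_k$. ∎

Let $\xi_1^k\ge\dots\ge\xi_m^k$ be the values $x_i^k$, $i\in I_k$.

**Lemma 3.3** *There is $\lambda<1$ such that $|v_i^k|\le\lambda$ for all $k$ and all $i\in I_k$. For each $r\le m$, the numbers $\kappa_k=1/\xi_r^k$ satisfy*
$$\kappa_{k+1}\le\kappa_k+Ct_k(\ell_k^2\kappa_k^2+\varepsilon_k),\tag{9}$$
*and either $\ell_k\kappa_k\to0$ or $\xi_r^k=O(\ell_k)$.*

**Proof.** Since $AX_kv^k=0$, for $i\in I_k$ we have $x_i^kv_i^k=-\sum_{j\notin I_k}\alpha_{ij}x_j^kv_j^k$. By (8), $|v_i^k|\le C(1-(v_i^k)^2)^{1/2}$. This proves the first assertion.

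Let $J$ index the $r$ largest basic variables at $x^k$. For $i\in J$, Lemmas 2.2, 2.3 and 3.2 give $|s_i^k|\le C(\ell_k^2\kappa_k^2+\varepsilon_k)$. By (6), $1/x_i^{k+1}$ is at most the right side of (9). The $r$ columns in $J$ are independent, so (8) at $x^{k+1}$ gives $\xi_r^{k+1}\ge\min_{i\in J}x_i^{k+1}$. This proves (9).

With $\zeta_k=\ell_k\kappa_k$, it follows that
$$\zeta_{k+1}\le(1-\tau_k)\zeta_k+C\tau_k(\zeta_k^2+\varepsilon_k).$$
For each sufficiently small $\eta>0$ and all large $k$, the inequality $\zeta_k\le\eta$ thus implies $\zeta_{k+1}\le\eta$. So $\liminf\zeta_k=0$ implies $\zeta_k\to0$. ∎

From now on, $r$ is the largest index for which $\ell_k/\xi_r^k\to0$, and $\kappa_k=1/\xi_r^k$. If there is no such index, put $r=0$ and $\kappa_k=0$.

**Lemma 3.4** *There is a partition $(B,N)$ of $\{1,\dots,n\}$ such that $\mathcal D=\{s\in c+\operatorname{Range}(A^T)\mid s_B=0\}$ is nonempty and:*

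*(a) $\|x_N^k\|=O(\ell_k)$, and no $s_j$ with $j\in N$ vanishes identically on $\mathcal D$;*

*(b) $\operatorname{dist}(s^k,\mathcal D)=O(\varepsilon_k+\ell_k^2\kappa_k^2)$, which tends to zero;*

*(c) $s^Tx^k=\ell_k$ for all $s\in\mathcal D$ and all $k$;*

*(d) $\mathcal D$ contains every $s\ge0$ in $c+\operatorname{Range}(A^T)$ that satisfies $s^Tx^k=\ell_k$ for all $k$.*

**Proof.** Let $J_k$ index the $r$ largest basic variables, and let
$$\mathcal D_k=\{s\in c+\operatorname{Range}(A^T)\mid s_{J_k}=0\}.$$
This affine set has dimension $m-r$ and contains $\hat s^k$. The remaining basic variables are $O(\ell_k)$. Hence, for a suitable $C$, the inequality $x_j^k>C\ell_k$ implies both $A_j\in\operatorname{Range}(A_{J_k})$, by (8), and $\hat s_j^k=0$, by Lemma 3.2. Consequently,
$$x_j^k>C\ell_k\ \Longrightarrow\ s_j=0\text{ on }\mathcal D_k.\tag{10}$$

For $j\in J_k$, we have $x_j^{k+1}\ge(1-\lambda)\xi_r^k>C\ell_{k+1}$. Applying (10) at $k+1$ gives $\mathcal D_{k+1}\subseteq\mathcal D_k$. The dimensions agree, so $\mathcal D_k$ is eventually a fixed set $\mathcal D$. Let $B$ consist of the indices $j$ for which $s_j$ vanishes on $\mathcal D$. Since $J_k\subseteq B$, the set $\mathcal D$ has the stated form, and (10) gives (a).

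The columns in $J_k$ are independent, so $\operatorname{dist}(\tilde s^k,\mathcal D)=O(\|\tilde s_{J_k}^k\|)=O(\ell_k^2\kappa_k^2)$. Together with $\|s^k-\tilde s^k\|=O(\varepsilon_k)$, this gives (b).

For $s\in\mathcal D$, the difference $s^Tx^k-\ell_k$ does not depend on $k$, and it tends to zero by (a). This gives (c).

For $s$ as in (d) and $j\in J_k$, we have $s_j\le\ell_k\kappa_k$. For large $k$, this bound is below every positive entry of $s$, so $s\in\mathcal D_k$. ∎

**Theorem 3.5** *Under (4) and Local Assumption 3.1, $c^Tx^k$ converges to $\min\{c^Tx\mid x\in\mathcal P^+\}$. The vectors $s^k$ converge to the slack vector $s^*$ of the analytic center of the optimal set of*
$$\max\{b^Ty\mid A^Ty+s=c,\ s\ge0\}.\tag{11}$$

**Proof.** If $c\in\operatorname{Range}(A^T)$, then $s^k\to0$. Zero is the only optimal slack vector, because an optimal $s$ satisfies $s^Tx^0=0$.

Otherwise, put $q=|N|$ and $z^k=x_N^k/\ell_k$. The sequence $\{z^k\}$ is bounded, and $s_N^Tz^k=1$ on $\mathcal D$. Once we know that $\mathcal D$ contains a nonnegative vector, Lemma 3.4(c),(d) shows that $\nu$ is the optimal value and that the optimal slack vectors form the set $\mathcal D\cap\mathbb R_+^n$.

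If $\mathcal D$ is a single point $\bar s$, then $s^k\to\bar s$, and $\bar s_j\ne0$ for $j\in N$. A negative $\bar s_j$ would make $x_j^k$ eventually increase, contrary to $x_N^k\to0$. The theorem follows in this case.

In the other cases we show that
$$z^k\to\bar z>0,\qquad\bar s_N=(q\bar z)^{-1}\ \text{ for some }\bar s\in\mathcal D.\tag{12}$$
We first check that (12) suffices. It gives $\sum_{i\in N}s_i/\bar s_i=q$ on $\mathcal D$, so $\bar s=s^*$ by the arithmetic-geometric mean inequality. Let $s^\infty\in\mathcal D$ be an accumulation point of the bounded sequence $\{s^k\}$. From $AX_k^2s^k=0$ we obtain $\sum_{i\in N}(s_i^\infty-\bar s_i)\bar z_i^2s_i^\infty=0$. We also have $\sum_{i\in N}(s_i^\infty-\bar s_i)\bar z_i^2\bar s_i=0$, since $s_N^T\bar z=1$ on $\mathcal D$. Subtraction gives $s^\infty=\bar s$.

Suppose that $\dim\mathcal D\ge1$ and $q\le2$. Then $q=2$, and the vectors $s_N$, $s\in\mathcal D$, fill the line $s_N^Tz^k=1$. So $z^k$ is constant and (12) holds.

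Now let $q\ge3$. Let $\bar s^k$ be the point of $\mathcal D$ nearest to $s^k$, and put $p^k=(s^k-\bar s^k)_N\to0$. By Lemma 3.4(c),
$$e^Tv_N^k=t_k\ell_k\bigl(1+(p^k)^Tz^k\bigr),\qquad e^Tv_N^k-\|v_N^k\|^2=t_k\ell_{k+1}\bigl(1+(p^k)^Tz^{k+1}\bigr).\tag{13}$$
Both quantities are positive. The first identity gives $\tau_k=O(\|v_N^k\|)$, so $\sum\|v_N^k\|=\infty$. Moreover,
$$\|z^{k+1}-z^k\|=\|\tau_kz^{k+1}-z^kv_N^k\|=O(\|v_N^k\|).$$
Dividing the two identities in (13), we obtain
$$\log(\ell_{k+1}/\ell_k)=\log(1-\theta(v_N^k))+O(\|p^k\|\|v_N^k\|).$$
Let $\psi(z)=-\sum_i\log z_i$, so that $\psi(z^k)$ is Tsuchiya's local potential. Lemma A.1 yields
$$\psi(z^{k+1})-\psi(z^k)\le-\|v_N^k\|\Bigl(\frac{\eta_k^2}{64}-C\|p^k\|\Bigr),\qquad\eta_k=\frac{\|v_N^k-(e^Tv_N^k/q)e\|}{\|v_N^k\|}.\tag{14}$$
Since $\psi(z^k)$ is bounded below, $\liminf\eta_k=0$.

Along any subsequence with $\eta_k\to0$, (13) gives $z^ks_N^k\to e/q$. Every accumulation point $(\bar z,\bar s)$ of $(z^k,s^k)$ along that subsequence has $\bar z>0$, $\bar s\in\mathcal D$ and $\bar s_N=(q\bar z)^{-1}$. As above, $\bar s=s^*$, so this pair does not depend on the subsequence. All $z^k$ lie in the simplex $\{z>0\mid\bar s_N^Tz=1\}$. On this simplex, $\psi$ has compact level sets and the unique minimizer $\bar z$.

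Fix $\epsilon>0$. The inequality $\psi(z^k)\le\psi(\bar z)+\epsilon$ holds infinitely often. Over the large indices at which it fails, $\eta_k$ is bounded away from zero, so (14) makes $\psi$ decrease. At all indices, any increase is $o(1)$. Thus $\limsup\psi(z^k)\le\psi(\bar z)+\epsilon$, and (12) follows. ∎

## 4 Global convergence proof

We now verify Local Assumption 3.1. The main task is to show that the gradients converge, although the iterates may be unbounded. Assumption 2.1 is in force, and $g^k=\nabla f(x^k)$.

**Lemma 4.1** *The gradient of $f$ is bounded on $\mathcal L$. For each $\eta>0$ there is $\eta'>0$ such that $x\in\mathcal L$ and $G(x,g)\le\eta'$ imply $\|\nabla f(x)-g\|\le\eta$.*

**Proof.** Let $\varpi$ be the modulus of continuity in (D). For $x\in\mathcal L$, a unit vector $w$ and small $\tau>0$,
$$f(x+\tau w)\le f(x)+\tau\nabla f(x)^Tw+\tau\varpi(\tau).\tag{15}$$
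By convexity, the left side is at least $2f((x+x^0)/2)-f(x^0-\tau w)\ge2f_{\inf}-C$. Taking $w$ opposite to $\nabla f(x)$ proves the first assertion. Taking $w$ along $g-\nabla f(x)$ gives $G(x,g)\ge\tau(\|g-\nabla f(x)\|-\varpi(\tau))$, which proves the second. ∎

**Proposition 4.2** *Let $x^k\in\mathcal P^{++}\cap\mathcal L$, $c^k$ and $t_k>0$ satisfy (4), and define $y^k$ by $A^Ty^k+s^k=c^k$. Suppose that $f(x^k)$ is nonincreasing, $\sum t_k=\infty$, $\liminf\|X_ks^k\|=0$, and*
$$c^k-g^{k+1}\to0,\qquad(c^k-g^{k+1})^Tx^{k+1}\to0.$$
*Then $g^k$ converges to a vector $c$ for which Local Assumption 3.1 holds. Moreover, $f(x^k)\to f_{\inf}$, problems (2) and (11) have the same optimal set, and $(y^k,s^k)$ converges to its analytic center.*

**Proof.** Let $\bar f=\lim f(x^k)$. By Lemmas 2.2 and 4.1, there is a subsequence $\mathcal K$ along which $X_ks^k\to0$ and $(c^k,y^k,s^k)\to(c,\bar y,\bar s)$. Put $\nu=b^T\bar y$.

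Since $0<x^{k+1}\le2x^k$, both $(s^k)^Tx^{k+1}$ and $\bar s^Tx^{k+1}$ tend to zero along $\mathcal K$. Hence both $(g^{k+1})^Tx^{k+1}$ and $c^Tx^{k+1}$ tend to $\nu$ along $\mathcal K$. Passing to the limit in
$$f(x)\ge f(x^{k+1})+(g^{k+1})^T(x-x^{k+1})$$
gives $f^*(c)\le\nu-\bar f$. Therefore, for all $k$,
$$G(x^k,c)\le(f(x^k)-\bar f)+(\nu-c^Tx^k).\tag{16}$$

Take $\eta=1/(2\chi_c)$, and let $\eta'$ be given by Lemma 4.1. Choose $k_0$ so that $f(x^k)-\bar f\le\eta'/2$ and $\|c^k-g^{k+1}\|\le\eta$ for $k\ge k_0$. Suppose that $k\ge k_0$ and $c^Tx^{k+1}\ge\nu-\eta'/2$. Then (16) gives $\|g^{k+1}-c\|\le\eta$, so $\|c^k-c\|\le1/\chi_c$. By Lemma 2.3, $c^Tx^k\ge c^Tx^{k+1}$.

We can therefore argue by *backward* induction from any sufficiently large $l\in\mathcal K$. This gives $c^Tx^k\ge c^Tx^{l+1}$ for $k_0\le k\le l$. Letting $l\to\infty$ in $\mathcal K$, we find that $c^Tx^k\ge\nu$ for all $k\ge k_0$. By (16), $G(x^k,c)\to0$. Thus $g^k\to c$, and Local Assumption 3.1 holds.

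By Theorem 3.5, $(y^k,s^k)$ converges to the analytic center $(y^*,s^*)$ of the optimal set of (11), and $b^Ty^*=\nu$. The objective value of this point in (2) is $\nu-f^*(c)\ge\bar f$. Weak duality now shows that $\bar f=f_{\inf}$ and that $(y^*,s^*)$ solves (2).

If $(y,s)$ is any solution of (2), then (3) gives $G(x^k,A^Ty+s)\to0$, so $A^Ty+s=c$. Hence (2) and (11) have the same optimal set. ∎

**Theorem 4.3** *Let Assumption 2.1 hold, and let $\beta_k\in(0,1]$ satisfy $\sum\beta_k=\infty$. Then either Algorithm AS stops at an optimal solution of (1), or $f(x^k)\to f_{\inf}$ and $(y^k,s^k)$ converges to the analytic center of the optimal set of (2). In the latter case, every accumulation point of $\{x^k\}$ is optimal.*

**Proof.** By (5), $\sum\beta_k\|X_ks^k\|<\infty$, so $\liminf\|X_ks^k\|=0$. Also, $2\beta_k\le t_k+t_k\|X_ks^k\|^2$, so $\sum t_k=\infty$. Since $c^k=g^{k+1}$, Proposition 4.2 applies. ∎

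## 5 Convergence of the primal iterates

In this section, $f$ is convex and real analytic on $\mathbb R^n$, problem (1) has an optimal solution, and Assumption 2.1(A),(B) holds. Let $\mathcal C$ be the subspace of directions along which $f$ is constant on every line. Let $\Pi$ be the orthogonal projector onto $\mathcal C^\perp$, and let $M$ be the matrix formed by the rows of $A$ and $\Pi$. Then $f(x)=f(\Pi x)$ and $s^k\in\operatorname{Range}(M^T)$.

By analyticity, $f$ is constant on the line through any two distinct optimal solutions. A finite convex function that is constant on a line is constant on each parallel line [10, Section 8]. So the optimal set has the form
$$\mathcal X^*=\{x\ge0\mid Mx=h\},$$
and $f$ has a unique minimizer on the polyhedron $\Pi\mathcal P^+$. Hence $\Pi\mathcal L$ is compact, and Assumption 2.1(D) holds. By Theorem 4.3, $F_k=f(x^k)-f_{\inf}$ decreases strictly to zero.

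We use Łojasiewicz's inequality [2]. If $\phi_1,\phi_2$ are continuous subanalytic functions on a compact subanalytic set, and $\phi_2$ vanishes wherever $\phi_1$ does, then $|\phi_2|\le C|\phi_1|^\gamma$ for some $\gamma>0$. Applied on $\Pi\mathcal L$, it gives $\gamma\in(0,1/2]$ with
$$\|Mx^k-h\|=O(F_k^\gamma).\tag{17}$$

**Theorem 5.1** *Under the assumptions of this section, every infinite run of Algorithm AS converges to a point $x^*\in\mathcal X^*$. For some $\mu>0$,*
$$F_k=O\Bigl(\exp\bigl(-\mu\textstyle\sum_{j<k}\beta_j\bigr)\Bigr),\qquad\|x^k-x^*\|=O(F_k^\gamma).$$

**Proof.** Fix a small $\tau>0$, and let $B_k=\{i\mid x_i^k\ge\tau\}$. The distance from $h$ to $\operatorname{Range}(M_{B_k})$ is at most $\|M\|\sqrt n\,\tau+o(1)$. This distance has only finitely many possible values, so it is eventually zero if $\tau$ is small enough. Thus $M\bar x^k=h$ for a vector $\bar x^k$ supported on $B_k$ and chosen from a fixed finite list.

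Since $s^k\in\operatorname{Range}(M^T)$, convexity gives, for any $x^\circ\in\mathcal X^*$,
$$F_{k+1}\le(s^k)^T(x^{k+1}-x^\circ)=(s^k)^T(x^{k+1}-\bar x^k)\le C\|X_ks^k\|.$$
Put $\varphi_k=1-F_{k+1}/F_k$. With (5), we obtain
$$\beta_k=O(\varphi_k),\qquad t_kF_{k+1}=O(\varphi_k).\tag{18}$$
The first relation proves the bound on $F_k$.

By Lemma 2.2 and (17), $\|x^{j+1}-x^j\|=O(F_j^\gamma)$. Suppose that $\sum_{j=k}^{l-1}\beta_j\le1/2$. Then $x^k/2\le x^j\le2x^k$ for $k\le j\le l$. Summing (6) gives
$$x^k-x^l-p\in X_kX_l\operatorname{Range}(M^T),\qquad p=x^kx^l\sum_{j=k}^{l-1}\frac{(v^j)^2}{x^{j+1}}.$$
Here $\|p\|\le8\sum_{j=k}^{l-1}\beta_j\|x^{j+1}-x^j\|=O(F_k^\gamma)$. Lemma 2.2 and (17) yield $\|x^k-x^l\|=O(F_k^\gamma)$. The same bound then holds for $\|x^k-x^{l+1}\|$.

Starting from $k$, divide the iterations into consecutive blocks, ending each block as soon as its radii sum to more than $1/2$. By (18), $F$ decreases by a fixed factor over each block. Summing the bounds over the blocks proves the theorem. ∎

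For the rest of the section, $f$ is quadratic with Hessian $H^TH$. Put $c=\nabla f(x^*)$ and $u^k=H(x^k-x^*)$. We use the notation of Section 3, so that $\ell_k=c^T(x^k-x^*)$ and $N$ is the support of $s^*$. If $c\in\operatorname{Range}(A^T)$, set $N=\emptyset$, $\mathcal D=\{0\}$ and $\ell_k=\rho_k=\kappa_k=0$. In either case,
$$F_k=\ell_k+\tfrac12\|u^k\|^2,\qquad c^k=c+H^Tu^{k+1},$$
and $\|Md\|\le C(\|Hd\|+|c^Td|)$ whenever $Ad=0$. Define
$$K=\{i\notin N\mid x_i^*=0\},\qquad\mathcal T=\{d\mid Md=0,\ d_N=0,\ d_K\ge0\}.$$
By complementarity, $\mathcal X^*-x^*\subseteq\mathcal T$. Also, $d^Ts^k=0$ for every $d\in\mathcal T$.

**Lemma 5.2** *The following statements hold:*

*(a) $\operatorname{dist}(s^k,\mathcal D)=O(F_k^{1/2})$;*

*(b) for a suitable $\Lambda>0$, the positive numbers $\Gamma_k=\|u^k\|+\Lambda\ell_k$ satisfy $\|x^{k+1}-x^k\|^2\le C(\Gamma_k^2-\Gamma_{k+1}^2)$;*

*(c) $\|x_K^k\|=O(\Gamma_k)$.*

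**Proof.** (a) We have $\varepsilon_k=O(F_{k+1}^{1/2})$. We also have $t_k\ell_k=O(\varphi_k)$. This follows from Lemma 3.2 when $\varphi_k\ge1/2$, and from (18) otherwise. Since $\ell_k\kappa_k\to0$, (9) and (18) give
$$\kappa_{k+1}F_{k+1}^{1/2}\le(1-\varphi_k)^{1/2}(1+o(\varphi_k))\kappa_kF_k^{1/2}+C\varphi_k\le(1-\varphi_k/4)\kappa_kF_k^{1/2}+C\varphi_k.$$
So $\kappa_k^2F_k$ is bounded, and $\ell_k^2\kappa_k^2=O(F_k)$. Now apply Lemma 3.4(b).

(b) Write $u^k-u^{k+1}=p+w$, where
$$p=t_kHX_k^2\tilde s^k,\qquad w=t_kHX_k^2S(x^k)H^Tu^{k+1}.$$
Then $w^Tu^{k+1}\ge0$, so $\|u^k-p\|^2\ge\|u^{k+1}\|^2+\|w\|^2$. By Lemma 2.3 and (7), $\|p\|\le(\Lambda-1)(\ell_k-\ell_{k+1})$ for a suitable $\Lambda$. Hence
$$\Gamma_k\ge\|u^k-p\|+\Lambda\ell_{k+1}+(\ell_k-\ell_{k+1}).$$
Squaring gives $\Gamma_k^2\ge\Gamma_{k+1}^2+\|w\|^2+(\ell_k-\ell_{k+1})^2$. By Lemma 2.2, $\|x^{k+1}-x^k\|\le C(\|w\|+\ell_k-\ell_{k+1})$, and (b) follows.

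(c) Fix $d\in\mathcal T$ with $d_K\ne0$, and put $U_k=\sum_id_i/x_i^k$. Quantities of this form are constant along the continuous trajectories (compare [1]). Here $U_k\to\infty$, and
$$U_k\sim\max\{1/x_i^k\mid i\in K,\ d_i>0\}.$$
By (b), $|v_i^k|\le C\Gamma_kU_k$ on the support of $d$. Whenever $\Gamma_kU_k$ is sufficiently small, (6) and (b) therefore give
$$U_{k+1}-U_k=\sum_i\frac{d_i(v_i^k)^2}{x_i^{k+1}}\le CU_k^3(\Gamma_k^2-\Gamma_{k+1}^2).$$
Suppose that $\Gamma_kU_k$ is sufficiently small at one large index $k$. Induction then gives $U_j\le U_k+8CU_k^3\Gamma_k^2\le2U_k$ for all $j\ge k$, contrary to $U_j\to\infty$. So $\liminf\Gamma_kU_k>0$, that is,
$$\min\{x_i^k\mid i\in K,\ d_i>0\}=O(\Gamma_k).\tag{19}$$

Hoffman's bound [6] states that $\operatorname{dist}(x,\mathcal X^*)\le C\|Mx-h\|$ for $x\ge0$. So there is $\bar x^k\in\mathcal X^*$ with $\|\bar x^k-x^k\|=O(\Gamma_k)$. Write $\bar x^k-x^*$ as a nonnegative combination of a fixed finite set of generators of $\mathcal T$. By (19), the coefficient of each generator $d$ with $d_K\ne0$ is $O(\Gamma_k)$. This proves (c). ∎

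**Theorem 5.3** *For a convex QP that has an optimal solution and satisfies Assumption 2.1(A),(B), the limit $x^*$ of every infinite run of Algorithm AS lies in the relative interior of $\mathcal X^*$. In particular, $x^*+s^*>0$ whenever the QP has a strictly complementary solution.*

**Proof.** Suppose that $x^*$ is not in the relative interior. Then some $d\in\mathcal T$ has $d_K\ne0$. Put $q=|K|$ and
$$\Psi_k=q\log\Gamma_k-\sum_{i\in K}\log x_i^k.$$
By Lemma 5.2(c), $\Psi_k$ is bounded below.

Consider a large $k$. We omit this index and mark quantities at $k+1$ by a plus sign. Let $\delta=F_k^\gamma$, and let $\omega$ be the norm of the part of $v$ outside $K$.

The identity $\sum_id_iv_i/x_i=0$ shows that some $i_0\in K$ satisfies $v_{i_0}\le Cx_{i_0}\omega\le C\delta\omega$. Obtain $w\in\mathbb R_+^q$ from $v_K$ by replacing this entry and all negative entries by zero. Then $\|w\|^2+\omega^2\le\beta^2$ and
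$$\Psi_+-\Psi\le q\log(\Gamma_+/\Gamma)-\sum_i\log(1-w_i)+C\delta\beta.\tag{20}$$
We claim that
$$\Psi_+-\Psi\le-\frac{\|w\|}{3\sqrt q}+C\delta^{1/4}\beta.\tag{21}$$
If $\|w\|<\delta^{1/3}\beta$, this follows from (20) and $\Gamma_+\le\Gamma$. So assume $\|w\|\ge\delta^{1/3}\beta$. Then $q\ge2$. Put $\sigma=e^Tw$ and $\theta=\theta(w)$, and note that $\|w\|/\sqrt q\le\theta\le\max_iw_i<1$.

Let $\bar s\in\mathcal D$ be nearest to $s$. Then $s-\bar s\in H^Tu^++\operatorname{Range}(A^T)$. Both $\|s-\bar s\|$ and $\|x^+-x^*\|$ are $O(\delta)$. For $i\in N$ we have $tx_i=v_i/s_i=O(\omega)$, and for $i\notin N$ we have $t(s_i-\bar s_i)=v_i/x_i$. Separating the indices in $K$, in $N$ and in the support of $x^*$, we obtain
$$\begin{aligned}
a_1&:=t\|u^+\|^2=t(s-\bar s)^T(x^+-x^*)\le\sigma-\|w\|^2+C\delta\omega,\\
a_2&:=t(u^+)^T(u-u^+)=t(s-\bar s)^T(x-x^+)\ge\|w\|^2-C\delta\omega^2>0.
\end{aligned}$$
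Since $t\|u\|\|u^+\|\ge a_1+a_2$, $\theta\le\sigma$ and $\omega\le\delta^{-1/3}\sigma$, it follows that
$$\frac{\|u^+\|}{\|u\|}\le\frac{a_1}{a_1+a_2}\le1-\frac{\|w\|^2-C\delta\omega^2}{\sigma+C\delta\omega}\le1-\theta+C\delta^{2/3}\omega.$$
By Lemma 5.2(a),(c), $\theta\le\|w\|\le t\|x_K\|\|s_K\|\le Ct\Gamma\delta$. Also $t\ell=O(\omega)$, so $\theta\ell\le C\Gamma\delta\omega$. As $\ell_+\le\ell$, we conclude that, for large $k$,
$$\Gamma_+/\Gamma\le1-\theta+\delta^{1/2}\omega.\tag{22}$$

There are two cases. If $\delta^{1/4}\omega\le\beta(1-\theta)$, then (20), (22) and Lemma A.2 give
$$\Psi_+-\Psi\le\tfrac13\log(1-\theta)+C\delta^{1/4}\beta,$$
which implies (21).

Otherwise $1-\theta<\delta^{1/4}\omega/\beta$. Then $\omega>0$ and $\beta\ge\theta>1/2$, so (22) gives $\Gamma_+/\Gamma\le3\delta^{1/4}\omega$. The largest entry of $w$ satisfies $1-w_i\ge\omega^2/2$, and the other entries are at most $1/\sqrt2$. Since $q\ge2$ and $\Gamma_+\le\Gamma$,
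$$\frac{(\Gamma_+/\Gamma)^q}{\prod_i(1-w_i)}\le C\delta^{1/2}.$$
Thus $\Psi_+-\Psi\le-1$ for large $k$, and (21) holds again.

For $\alpha=\gamma/4$, (18) gives $\beta_kF_k^\alpha=O(\varphi_kF_k^\alpha)=O(F_k^\alpha-F_{k+1}^\alpha)$. The error terms in (21) are therefore summable. Since $\Psi_k$ is bounded below, $\sum_k\|w^k\|<\infty$. Hence $\sum_k\max\{v_i^k,0\}<\infty$ for each $i\in K$. As every $v_i^k<1$, this implies $x_i^*>0$, a contradiction.

Thus both $x^*$ and $s^*$ have maximal support, which proves the last assertion. ∎

## Concluding Discussion

The condition $\sum\beta_k=\infty$ cannot be weakened. When $x_1+x_2$ is minimized subject to $x_3=1$, $x\ge0$, from $x^0=e$, the iterates satisfy $x_1^k=x_2^k=\prod_{j<k}(1-\beta_j/\sqrt2)$. They tend to zero only if the sum diverges.

Assumption 2.1 alone does not imply primal convergence, even when optimal solutions exist. On the same feasible set, take $f(x)=x_2^2/(1+x_1)$ and a fixed $\beta<1$. The Hessian is bounded near $\mathcal L$, so the assumption holds. Here $v_1^k<0<v_2^k$ and
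$$\frac{-v_1^k}{v_2^k}=\frac{x_1^kx_2^{k+1}}{2x_2^k(1+x_1^{k+1})}\ge\frac{(1-\beta)x_1^k}{2(1+2x_1^k)}.$$
Thus $x_1^k$ increases geometrically to infinity.

We have not determined whether Theorem 5.3 extends to all convex functions that are real analytic on $\mathbb R^n$. Its proof uses the homogeneity of the quadratic term.

## Appendix A

The notation of this appendix is independent of the rest of the paper, except for $\theta(v)$. Potential estimates for unit steps go back to Dikin and Roos [4], and the reduction to vectors with two distinct entries is classical in the analysis of Karmarkar's potential. We prove the quantitative forms used above.

**Lemma A.1** *Let $q\ge3$ and $v\in\mathbb R^q$, with $\beta=\|v\|\le1$ and $\sigma=e^Tv>\beta^2$. Then*
$$\Phi:=q\log(1-\theta(v))-\sum_i\log(1-v_i)\le-\frac{\|v-(\sigma/q)e\|^2}{64\beta}.$$

**Proof.** Put $p=q-1$ and $\theta=\theta(v)$. Define $a\ge b$ by $a+pb=\sigma$ and $a^2+pb^2=\beta^2$. Then $0<a<1$ and $\|v-(\sigma/q)e\|\le a-b$. The Cauchy–Schwarz inequality gives $v_i\le a$ for all $i$. The case $a=b$ is trivial.

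Let $\pi$ be the quadratic that interpolates $\log(1-u)$ at $a$ and doubly at $b$. The third derivative of $\log(1-u)$ is negative, so $\log(1-u)\ge\pi(u)$ for $u\le a$. The sum $\sum_i\pi(v_i)$ depends only on $\sigma$ and $\beta$. Hence
$$\prod_i(1-v_i)\ge(1-a)(1-b)^p.$$
If $b\le0$, then $\theta\ge a$, so $\Phi\le p\log(1-\theta)\le-p\beta/\sqrt q\le-\beta$. This suffices.

Let $b>0$ and $r=a/b>1$. Direct calculation gives
$$a-\theta=\frac{ap(r-1)}{r(r+p)},\qquad\theta-b=\frac rp(a-\theta).$$
Put $y=(a-\theta)/(1-a)$, $w=y/(1+y)$ and $\gamma=y/(r-1)$. Then
$$\exp(-\Phi)\ge\frac{(1+rw/p)^p}{1+y}\ge\frac{(1+rw/2)^2}{1+y}=1+\frac{(r-1)y}{(1+y)^2}\Bigl[1-\gamma+\frac{r^2\gamma}{4(1+y)}\Bigr].\tag{23}$$
Since $\beta\le1$, we have $a\le r/\sqrt{r^2+p}$. Therefore
$$\gamma\le\frac{r+\sqrt{r^2+p}}{r+p}\le\frac{r+\sqrt{r^2+2}}{r+2}\le\frac{2r+3/4}{r+2}\le\min\Bigl\{2,\frac{r+3}4\Bigr\}.$$
As $1+y\le r\max\{1,\gamma\}$, the bracket in (23) is at least $1-\gamma+(r/4)\min\{1,\gamma\}\ge1/4$.

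It remains to bound the factor in front of the bracket. If $y\le1$, it is at least $(r-1)(a-\theta)/4\ge a(1-1/r)^2/6$. If $y>1$, it is at least $1/(4\gamma)\ge1/8$. In both cases,
$$\exp(-\Phi)\ge1+\frac{(a-b)^2}{32a}.$$
The lemma follows from $a\le\beta$ and $\log(1+u)\ge u/2$ for $u\in[0,1]$. ∎

**Lemma A.2** *Let $w\in[0,1)^q$ satisfy $0<\|w\|\le1$ and have at least one zero entry. Then*
$$P:=\prod_i(1-w_i)\ge(1-\theta(w))^{q-1/3}.$$

**Proof.** Let $j\le q-1$ be the number of nonzero entries, and put $\theta=\theta(w)$ and $\sigma=e^Tw$. If $j=1$, then $P=1-\theta$. If $j\ge3$, Lemma A.1 gives $P\ge(1-\theta)^j$.

Let $j=2$. Then $\theta\le\sigma\le2\theta$ and
$$2P=(\sigma-1)^2+Z,\qquad Z=1-\theta\sigma\ge0.$$
If $\theta\le2/3$, this expression decreases in $\sigma$ on $[\theta,2\theta]$, so $P\ge(1-\theta)^2$. If $\theta>2/3$, the Cauchy–Schwarz inequality gives
$$(1-\theta)^2=(Z+\theta(\sigma-1))^2\le(Z+\theta^2)(Z+(\sigma-1)^2)\le2P.$$
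Since $(1-\theta)^{2/3}<1/2$, we obtain $P\ge(1-\theta)^{8/3}$. This suffices because $q\ge3$. ∎
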